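# Rethinking Weak Gradient Lipschitz: Nonconvex Acceleration on Polynomial and Exponential Objectives without a Second-Order Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-based methods are known to improve from $\varepsilon^{-4}$ to $\varepsilon^{-7/2}$ stochastic gradients when a weak second-order Lipschitz condition is added to the weak first-order one. The standard examples for both conditions are polynomials and exponentials. We show that on these functions the second condition is redundant. If a polynomial of degree below $n$, or a sum of $n$ real exponentials, satisfies the weak first-order condition, then it satisfies the analogous condition of every order. Each order costs a factor $O(\ln n)$, independently of the dimension, and this factor is sharp. A variant of SignSGD then needs only $O(\varepsilon^{-3}\ln(n/\varepsilon))$ stochastic gradients, with no smoothness of the noise and no reuse of samples. When the noise may grow with the gradient, we also determine the minimax complexity on polynomials. It is $\Theta(\varepsilon^{-3}\min\{\ln n,\varepsilon^{-1}\})$ for all $n\ge C\ln^3(1/\varepsilon)$. The familiar $\varepsilon^{-4}$ barrier therefore appears only at degrees exponential in $1/\varepsilon$.

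## 1 Introduction

Many training tasks take the form
$$\min_{w\in\mathbb R^d} f(w),\tag{1}$$
where $f$ is nonconvex and is accessed through an unbiased gradient estimator $g(w;\xi)$. SignSGD [2] addresses (1) by moving along the coordinatewise sign of this estimator. Sun et al. [1] analyzed momentum versions of it without assuming a Lipschitz gradient. If the Hessian is bounded by an affine function of the gradient norm, they find an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ samples. If the third derivative is bounded in the same way, an extrapolation step reduces the cost to $O(\varepsilon^{-7/2})$.

The two conditions enter [1] as separate hypotheses. The examples given there are rank-one matrix approximation, monomials and the exponential function, and each of them satisfies both. This suggests the following question.

> *On polynomial and exponential objectives, is the weak second-order condition an additional assumption at all? How much acceleration does the weak first-order condition give by itself?*

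We show that the first condition implies the second, and that it gives more acceleration than the two were known to give together.

### 1.1 Weak First- and Second-Order Gradient Lipschitz

All functions below are smooth, so we use the differential form of the first condition [3].

**Assumption 1.** There are $L_1,L_2>0$ such that $\|\nabla^2f(x)\|\le L_1+L_2\|\nabla f(x)\|$ for all $x$.

This is often called $(L_0,L_1)$-smoothness. Up to constants it is equivalent to the finite-radius form in [1], [4]. The second condition is the one proposed in [1]; see also [5].

**Assumption 2.** There are $H_1,R>0$ and $H_2\ge0$ such that, whenever $\|y-x\|\le R$,
$$\|\nabla^2f(y)-\nabla^2f(x)\|\le(H_1+H_2\|\nabla f(x)\|)\,\|y-x\|.$$

In general Assumption 1 gives no control on $H_1$ and $H_2$, even for entire functions. For example, $\tau^{-2}\sin(\tau x)$ satisfies Assumption 1 with $L_1=1$, while its third derivative reaches $\tau$ and its gradient is at most $1/\tau$.

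### 1.2 More Related Works

Three lines of work are relevant.

**Weak smoothness.** Polynomials and exponentials are the usual examples for Assumption 1 [3], [6], [7]. Jerad [8] observes that univariate polynomials and exponentials also satisfy its higher-order analogues. That observation compares growth at infinity, so its constants depend on the function. A worst-case complexity bound needs constants controlled by $L_1$ and $L_2$ in every dimension.

**Accelerated nonconvex optimization.** Under Assumption 1 alone, the order $\varepsilon^{-4}$ is optimal [9]; see [10] for lower bounds specific to weak smoothness. Gradient transport gives $\varepsilon^{-7/2}$ under a Lipschitz Hessian [11], and also under Assumptions 1 and 2 [1], [12]. The closest algorithm to ours is that of He [13], who uses several extrapolated points to get $\widetilde O(\varepsilon^{-3-1/p})$ when the gradient and the $p$-th derivative are globally Lipschitz.

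The order $\varepsilon^{-3}$ is known for stronger oracles. These either evaluate one mean-squared smooth sample at two points [6], [14], or return Hessian-vector products [12], [15]. We use a momentum correction of the kind found in those methods, but build it from independent gradient samples. Our lower bound adapts the zero-chain method of [9], [16]. The hard functions there have flat pieces, so a new construction is needed for polynomials.

**Markov–Bernstein inequalities.** Nevai and Totik [17] proved that differentiation has norm $O(\ln n)$ on polynomials of degree $n$ with the weight $e^{-|t|}$. For exponential sums on a bounded interval, the interior factor is of order $n$ [18]. Our Lemma 1 extends the logarithmic bound to exponential polynomials with arbitrary real exponents. Its polynomial case is essentially the inequality of [17], and its last step borrows Newman's contour kernel [19]. The half-integer nodes in Lemma 2 follow the classical interpolation formula for derivatives of band-limited functions [20].

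### 1.3 Contributions

- We prove that, on exponential polynomials of size $n$, Assumption 1 implies Assumption 2 and all its higher-order analogues. The loss is a sharp factor $\ln n$ per order.
- We give a sign method that needs $O(\varepsilon^{-3}\ln(n/\varepsilon))$ samples on this class, and $O(\varepsilon^{-3}\ln n)$ on polynomials. This improves on the exponents $7/2$ and $3+1/p$ above, and Assumption 1 is the only smoothness bound imposed.
- We prove a lower bound for all randomized algorithms. It matches the upper bound on polynomials, up to an absolute constant, from polylogarithmic degree upward.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear form. The imaginary unit is $\mathrm i$. We fix $\Delta\ge f(w^1)-\inf f$, where $w^1$ is the initial point, and put
$$W(x):=1+\frac{L_2}{L_1}\|\nabla f(x)\|,\qquad K_n:=100\ln(en),\qquad A:=\frac{L_1}{L_2\varepsilon}.$$
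Assumption 1 then reads $\|\nabla^2f\|\le L_1W$. Along a line traversed at unit speed it gives $|W'|\le L_2W$ almost everywhere, and hence
$$W(y)\le e^{L_2\|y-x\|}\,W(x).\tag{2}$$

## 2 Setup

### 2.1 Exponential Polynomials

For $n\ge2$, let $\mathcal E_n$ be the class of functions, in any dimension, of the form
$$f(x)=\sum_jP_j(x)\,e^{\langle\lambda_j,x\rangle},\qquad\sum_j(1+\deg P_j)\le n,$$
where the $P_j$ are real polynomials and the $\lambda_j$ are real vectors. Let $\mathcal P_n\subset\mathcal E_n$ be the polynomials of degree below $n$. No bound is placed on the coefficients or the exponents. The class $\mathcal E_n$ is closed under directional differentiation and under restriction to lines.

Rank-one matrix approximation and phase retrieval lie in $\mathcal P_5$. The exponential loss on $n$ data points lies in $\mathcal E_n$, as does any nonconvex sum of $n$ exponentials with coefficients of both signs.

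### 2.2 The Interpolated SignSGD

The method corrects its momentum by an estimate of the change in the gradient over the last step. The estimate uses points spread along the line of that step.

**Definition 1.** Let $\Lambda\ge L_2$ and $0<\gamma\le1/\Lambda$. A *$(p,\Lambda,\beta)$-rule* for the step length $\gamma$ consists of real nodes $s_1,\dots,s_p$ and weights $c_1,\dots,c_p$ such that
$$\sum_j|c_j|e^{L_2|s_j|}\le\Lambda\gamma\tag{3}$$
and, for every point $z$ and unit vector $u$,
$$\Big\|\sum_jc_j\nabla f(z+s_ju)-\nabla f\big(z+\tfrac\gamma2u\big)+\nabla f\big(z-\tfrac\gamma2u\big)\Big\|\le\beta\gamma L_1W(z).\tag{4}$$

Condition (3) controls the variance of the estimate and (4) controls its bias. Lemma 2 supplies rules that depend on $f$ only through $n$ and $L_2$.

We treat the sign update and the normalized update together:

| Update | $\mathcal T(m)$ | $\lVert m\rVert_\diamond$ | $l$ |
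|---|---|---|---|
| sign | $\mathrm{Sign}(m)/\sqrt d$ | $\lVert m\rVert_1/\sqrt d$ | $1/\sqrt d$ |
| normalized | $m/\lVert m\rVert$ | $\lVert m\rVert$ | $1$ |

We take $\mathrm{Sign}(0)=1$, and we take $0/\|0\|$ to be a fixed unit vector. In both cases
$$\|\mathcal T(m)\|=1,\qquad\langle m,\mathcal T(m)\rangle=\|m\|_\diamond,\qquad l\|m\|\le\|m\|_\diamond\le\|m\|.$$
Let $\bar g_B(x)$ denote the average of $B$ fresh stochastic gradients at $x$.

> **Algorithm 1: Interpolated SignSGD (I-SignSGD)**
>
> **Require:** $\gamma>0$, $0\le\theta<1$, an integer $B_0$, and a $(p,\Lambda,\beta)$-rule.
>
> **Initialization:** $m^1=\bar g_{B_0}(w^1)$, and $B_j=\lceil p|c_j|e^{L_2|s_j|}/(\Lambda\gamma)\rceil$ for $1\le j\le p$.
>
> **for** $t=1,2,\dots$
>
> - **step 1:** $u^t=-\mathcal T(m^t)$, $\ w^{t+1}=w^t+\gamma u^t$, $\ z^t=(w^t+w^{t+1})/2$.
> - **step 2:** $D^t=\sum_{j:\,c_j\ne0}c_j\,\bar g_{B_j}(z^t+s_ju^t)$.
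> - **step 3:** $m^{t+1}=\theta(m^t+D^t)+(1-\theta)\,\bar g_p(w^{t+1})$.
>
> **end for**

By (3), an iteration uses at most $3p$ samples.

**Assumption on the noise.** On polynomial and exponential losses the noise typically grows with the gradient, so we allow this.

**Assumption 3.** Each oracle call uses an independent sample $\xi$, and for all $x$,
$$\mathbb E\,g(x;\xi)=\nabla f(x),\qquad\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2W(x)^2.$$

This includes the bounded variance assumed in [1]. It also includes any bound $\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$, with $\sigma=\max\{\sigma_0,\sigma_1L_1/L_2\}$.

## 3 Higher-Order Smoothness and Acceleration under Weak First-Order Gradient Lipschitz

We first show that Assumption 1 controls every derivative.

**Theorem 1.** *Let $f\in\mathcal E_n$ satisfy Assumption 1.*

1. *For every $j\ge0$ and every $x$,*
$$\|\nabla^{j+2}f(x)\|\le(K_nL_2)^j\,(L_1+L_2\|\nabla f(x)\|).$$
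2. *Assumption 2 holds with $R=1/L_2$, $H_1=2K_nL_1L_2$ and $H_2=2K_nL_2^2$.*

In particular, on $\mathcal E_n$ the acceleration theorem of [1] holds with its second-order hypothesis deleted. The logarithm cannot be removed, and the implication cannot be reversed.

**Proposition 1.**

1. *There are absolute constants $c,n_0>0$ such that, for all $n\ge n_0$ and $L_1,L_2>0$, some univariate $f\in\mathcal P_n$ is bounded below, satisfies Assumption 1, and has $f'(0)=0$ and $f'''(0)\ge cL_1L_2\ln n$.*
2. *The polynomial $x^2y^2+x^2+y^2$ satisfies Assumption 2 but not Assumption 1.*

Thus on polynomials the second-order condition is strictly the weaker of the two. The example in part 2 is a scalar two-layer linear network with weight decay. The failure of Assumption 1 for regularized two-layer networks was noted in [21].

The bounds in Theorem 1 grow only geometrically with the order. Interpolation with node spacing about $1/(K_nL_2)$ therefore converges geometrically, which leads to the following rates.

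**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $A\ge3/l$. With the parameters given in Appendix C, I-SignSGD satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|_\diamond\le\varepsilon$$
*after the following total number of samples. The implied constants are absolute.*

1. *If $f\in\mathcal E_n$,*
$$O\Big(\frac{\Delta\sigma^2L_2}{\varepsilon^3}\min\{\ln(nA),A\}+\frac{\Delta L_1\ln A+\sigma^2}{\varepsilon^2}+1\Big).$$
2. *If $f\in\mathcal P_n$,*
$$O\Big(\frac{\Delta\sigma^2L_2}{\varepsilon^3}\min\{\ln n,A\}+\frac{\Delta L_1\min\{n,\sqrt A\}+\sigma^2}{\varepsilon^2}+1\Big).$$

For the sign update and a large budget of $\mathsf N$ samples, part 2 bounds the average $\ell_1$ norm of the gradient by $O(\sqrt d\,(\ln n/\mathsf N)^{1/3})$. The corresponding bound in [1] is $O(d^{3/2}\mathsf N^{-2/7})$.

## 4 Lower Bounds for Polynomial Objectives

We now consider arbitrary randomized algorithms that see only the stochastic gradients. Their queries may be adaptive and unbounded. Fix $\Delta,\sigma,L_1,L_2>0$. Let $\mathsf N_n(\varepsilon)$ be the least number of oracle calls with which some algorithm guarantees $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$ for its output $\hat w$. The guarantee must hold in every dimension, for every $f\in\mathcal P_n$ with $f(0)-\inf f\le\Delta$, under Assumptions 1 and 3.

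**Theorem 3.**

1. *There are absolute constants $c,C>0$ such that, if $\varepsilon\le c\min\{L_1/L_2,\sigma,\Delta L_2\}$ and $n\ge C\ln^3A$, then*
$$\mathsf N_n(\varepsilon)\ge c\,\frac{\Delta\sigma^2L_2}{\varepsilon^3}\min\{\ln n,A\}.$$
2. *For each fixed $n\ge5$, we have $\mathsf N_n(\varepsilon)=\Omega(\varepsilon^{-3+4/(n-3)})$ as $\varepsilon\to0$.*

Apply part 2 of Theorem 2 with the normalized update. Its lower-order terms are $O(\varepsilon^{-5/2})$ uniformly in $n$. Hence, for all sufficiently small $\varepsilon$ and all $n\ge C\ln^3A$,
$$\boxed{\ \mathsf N_n(\varepsilon)=\Theta\Big(\frac{\Delta\sigma^2}{\varepsilon^3}\min\Big\{L_2\ln n,\ \frac{L_1}{\varepsilon}\Big\}\Big)\ }$$
with absolute constants. Since $\mathcal P_n\subset\mathcal E_n$, the same formula holds on $\mathcal E_n$ when $n\ge A$.

The formula changes the roles of the two constants. For general weakly smooth functions the leading term is $\Delta\sigma^2L_1/\varepsilon^4$, and $L_2$ affects only lower-order terms. For polynomials of degree below $e^A$, the leading term is governed by $L_2$ and does not involve $L_1$.

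## 5 Concluding Remarks

On its standard examples, the weak first-order condition controls derivatives of all orders and lowers the stochastic complexity by almost a full power of $\varepsilon$. Our results do not cover losses outside $\mathcal E_n$, such as those of ReLU or softmax networks, and we report no experiments.

Two questions remain open. At fixed degree, the upper and lower exponents differ by $4/(n-3)$. Also, Theorem 3 uses the growth of the noise allowed by Assumption 3. We do not claim it for uniformly bounded variance, where distant queries are much more informative.

---

# Proofs

## Appendix A. Technical Lemmas

**Lemma 1.** *If $\varphi\in\mathcal E_n$ is univariate and $|\varphi(t)|\le e^{|t|}$ for all real $t$, then $|\varphi'(0)|\le K_n$.*

**Lemma 2.** *Under Assumption 1, the following rules exist for every $\gamma\le1/\Lambda$:*

- *(a) a $(1,\Lambda,2)$-rule, for any $\Lambda\ge L_2$;*
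- *(b) an $(n,\,2K_nL_2,\,0)$-rule valid on $\mathcal P_n$;*
- *(c) a $(2q,\,9L_2\max\{K_n,q\},\,3\cdot4^{-q})$-rule valid on $\mathcal E_n$, for any integer $q\ge1$.*

The lower bounds use a polynomial whose frequency is logarithmic in its degree and whose growth rate is bounded. For integers $0\le J_0<J$ and real $y$, put
$$Q(y):=\prod_{j=J_0+1}^J\Big(1+\frac{\mathrm iy}{j}\Big),\qquad E(y):=|Q(y)|^2,\qquad\omega:=\sum_{j=J_0+1}^J\frac1j.$$

**Lemma 3.** *The function $E$ is an even polynomial, nondecreasing in $|y|$, with $E(0)=1$. Moreover,*
$$|E'|\le\pi E,\qquad|Q'|\le\omega|Q|,\qquad|Q''|\le\omega^2|Q|.$$
*If $J_0=100k^2$ with $k\ge1$, and $\omega\ge1$, then for $|y|\le k$,*
$$|Q(y)-e^{\mathrm i\omega y}|\le0.01,\qquad|Q'(y)/\omega-\mathrm ie^{\mathrm i\omega y}|\le0.03.$$

**The hard polynomial.** Let $\delta>0$ be small, and let $k$ be the least odd integer with $k\ge\ln(100/\delta)$. Take $J_0=100k^2$ and any $J$ for which $1\le\omega\le1/\delta$. Define the real polynomials
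$$\psi(v):=\operatorname{Im}Q(v/\omega),\qquad\alpha(v):=1-\int_0^1\operatorname{Re}Q(sv/\omega)\,ds,\qquad V(r):=\int_0^r(s/k)^kE(s)^2\,ds.$$
With the conventions $v_0=1$ and $v_{N+1}=0$, set
$$\Phi(v_1,\dots,v_N):=-\sum_{i=1}^N\big[\alpha(v_{i-1})\psi(v_i)+8\psi(v_i)^3\big],$$
so that
$$-\partial_i\Phi=\alpha(v_{i-1})\psi'(v_i)+24\psi(v_i)^2\psi'(v_i)+\alpha'(v_i)\psi(v_{i+1}).\tag{5}$$

Let $x=(x_1,\dots,x_N)\in(\mathbb R^D)^N$, and let $u_i$ be a unit vector in the $i$-th block. Write $r_i=\|x_i\|$, $y_i=\langle u_i,x_i\rangle$ and $v_i=\omega y_i$. The hard function is
$$F(x):=\sum_{i=1}^NV(r_i)+\frac\delta\omega\Phi(v).\tag{6}$$

For $0\le j\le N$, let $v^{[j]}=(v_1,\dots,v_j,0,\dots,0)$. Since $\alpha(0)=\psi(0)=0$, formula (5) gives $\partial_i\Phi(v^{[j]})=0$ for $i\ge j+2$. Hence $\nabla F=G_0^j+G_1^j+G_2^j$, where
$$G_0^j:=\nabla\sum_iV(r_i)+\delta\sum_{i\le j}\partial_i\Phi(v^{[j]})u_i,\qquad G_1^j:=\delta\,\partial_{j+1}\Phi(v^{[j]})u_{j+1},$$
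$$G_2^j:=\delta\sum_i\big[\partial_i\Phi(v)-\partial_i\Phi(v^{[j]})\big]u_i,$$
and $G_1^N:=0$. Note that $G_0^j$ involves only $u_1,\dots,u_j$, and $G_1^j$ involves only $u_1,\dots,u_{j+1}$.

**Lemma 4.** *There are absolute constants $\delta_0,C_1>0$ such that the following hold for $\delta\le\delta_0$ and $0<\eta<1/(\omega k)$.*

1. *$F$ is a polynomial of degree below $4J$, with $\|\nabla^2F\|\le C_1(1+\|\nabla F\|)$ and $F(0)-\inf F\le C_1N\delta/\omega$.*
2. *If $|y_N|\le\eta r_N$, then $\|\nabla F(x)\|\ge\delta/48$.*
3. *If $|y_i|\le\eta r_i$ for all $i>j$, then*
$$\|G_1^j\|\le C_1\delta\,(1+\|\nabla F\|),\qquad\|G_2^j\|\le C_1\eta k\sqrt N\,(1+\|\nabla F\|).$$

We also need a rescaling. If a function $F$ satisfies $\|\nabla^2F\|\le C_1(1+\|\nabla F\|)$, put
$$f(x):=\frac{C_1L_1}{L_2^2}\,F\Big(\frac{L_2x}{C_1}\Big).\tag{7}$$
At corresponding points, $\nabla f=(L_1/L_2)\nabla F$, $W=1+\|\nabla F\|$ and $\nabla^2f=(L_1/C_1)\nabla^2F$. Thus $f$ satisfies Assumption 1.

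## Appendix B. Proof of Theorem 1

We prove part 1 by induction. The case $j=0$ is Assumption 1. Suppose the bound holds for $j$. Fix $x$ and unit vectors $u,\zeta_1,\dots,\zeta_{j+2}$, and define
$$\varphi(t):=\frac{\nabla^{j+2}f(x+tu/L_2)[\zeta_1,\dots,\zeta_{j+2}]}{(K_nL_2)^jL_1W(x)}.$$
Then $\varphi\in\mathcal E_n$. The induction hypothesis and (2) give $|\varphi(t)|\le e^{|t|}$. By Lemma 1, $|\varphi'(0)|\le K_n$, which is the bound for $j+1$.

For part 2, let $\|y-x\|\le1/L_2$. Integrating the case $j=1$ along the segment and using (2),
$$\|\nabla^2f(y)-\nabla^2f(x)\|\le K_nL_2L_1W(x)\|y-x\|\int_0^1e^s\,ds\le2K_nL_2L_1W(x)\|y-x\|.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 2

Put $\kappa=\varepsilon/12$. Consider any triple $(p,\Lambda,\beta)$ from Lemma 2 with
$$\beta L_1\le\Lambda\kappa,\qquad\text{equivalently}\qquad\Lambda\ge12\beta AL_2.\tag{8}$$
Choose
$$a:=1-\theta=\min\Big\{1,\frac{4\Lambda\kappa}{L_1},\frac{p\kappa^2}{8\sigma^2}\Big\},\quad\gamma=\frac a{4\Lambda},\quad B_0=\Big\lceil\frac{\sigma^2}{\kappa^2}\Big\rceil,\quad T=\Big\lceil\frac{2\Delta}{\gamma\varepsilon}\Big\rceil.$$
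Write $W_t=W(w^t)$ and $Z^t=m^t-\nabla f(w^t)$. Since $L_2\gamma\le a/4$, inequality (2) gives $W_t\le e^{a/4}W_{t+1}$ and $W(z^t)\le2W_{t+1}$. It also shows that each $W_t$ is bounded. Let $\mathbb E_t$ condition on all samples used to form $m^1,\dots,m^t$. These samples determine $w^{t+1}$.

**The momentum error.** Step 3 gives $Z^{t+1}=\theta Z^t+\theta b^t+\nu^t$, where $\mathbb E_t\nu^t=0$ and
$$b^t:=\mathbb E_tD^t-\nabla f(w^{t+1})+\nabla f(w^t).$$
By (4) and (8), $\|b^t\|\le2\beta\gamma L_1W_{t+1}\le a\kappa W_{t+1}/2$. By (2), (3) and the choice of $B_j$, the conditional variance of $D^t$ is at most
$$\sigma^2W(z^t)^2\sum_{j:\,c_j\neq 0}\frac{c_j^2e^{2L_2|s_j|}}{B_j}\le\frac{\sigma^2W(z^t)^2(\Lambda\gamma)^2}{p}\le\frac{a^2\sigma^2W_{t+1}^2}{4p}.$$
Adding the variance of the independent term $a\bar g_p(w^{t+1})$, we obtain
$$\mathbb E_t\|\nu^t\|^2\le2a^2\sigma^2W_{t+1}^2/p\le a\kappa^2W_{t+1}^2/4.$$
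Convexity gives $\|\theta Z^t+\theta b^t\|^2\le\theta\|Z^t\|^2+\|b^t\|^2/a$. Therefore
$$\mathbb E_t\|Z^{t+1}\|^2\le\theta\|Z^t\|^2+\tfrac a2\kappa^2W_{t+1}^2.\tag{9}$$

We claim that $\mathbb E[\|Z^t\|^2/W_t]\le\kappa^2\,\mathbb EW_t$ for all $t$. The choice of $B_0$ gives this for $t=1$. If it holds for $t$, divide (9) by $W_{t+1}$ and use $W_t\le e^{a/4}W_{t+1}$ twice:
$$\mathbb E\frac{\|Z^{t+1}\|^2}{W_{t+1}}\le\Big((1-a)e^{a/2}+\frac a2\Big)\kappa^2\,\mathbb EW_{t+1}\le\kappa^2\,\mathbb EW_{t+1}.$$
The last step uses $(1-a)e^{a/2}\le(1-a)/(1-a/2)\le1-a/2$. This proves the claim, and the Cauchy–Schwarz inequality yields
$$\mathbb E\|Z^t\|\le\kappa\,\mathbb EW_t.\tag{10}$$

**Descent.** We have
$$\langle\nabla f(w^t),\mathcal T(m^t)\rangle\ge\|m^t\|_\diamond-\|Z^t\|\ge\|\nabla f(w^t)\|_\diamond-2\|Z^t\|.$$
Between $w^t$ and $w^{t+1}$ the Hessian has norm at most $2L_1W_t$. Hence
$$f(w^{t+1})\le f(w^t)-\gamma\|\nabla f(w^t)\|_\diamond+2\gamma\|Z^t\|+\gamma^2L_1W_t.$$
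By (10) and $\gamma L_1\le\kappa$, the last two terms have total expectation at most $3\gamma\kappa\,\mathbb EW_t$. Since $A\ge1/l$, we have $3\kappa W_t\le\varepsilon/4+\|\nabla f(w^t)\|_\diamond/4$. Summing over $t$,
$$\frac3{4T}\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|_\diamond\le\frac\Delta{\gamma T}+\frac\varepsilon4\le\frac{3\varepsilon}4.$$
The number of samples is at most $B_0+3p(T-1)$. If $\Lambda=O(L_1/\varepsilon)$, this is
$$O\Big(\frac{\Delta\sigma^2\Lambda}{\varepsilon^3}+\frac{p\Delta L_1+\sigma^2}{\varepsilon^2}+1\Big).\tag{11}$$

**Case 1: $f\in\mathcal E_n$.** If $\ln(nA)\ge A$, use rule (a) with $\Lambda=24AL_2$. Otherwise use rule (c) with $q=\lceil\ln A\rceil$, for which $12\beta A\le36$ and $900L_2\le\Lambda=O(L_2\ln(nA))$. In both situations (8) holds and $\Lambda=O(L_1/\varepsilon)$. So (11) gives part 1.

**Case 2: $f\in\mathcal P_n$.** If $n\le\sqrt A$, use rule (b) in (11). Otherwise $\ln(nA)\le3\ln n$ and $\ln A=O(\sqrt A)$, so part 1 implies part 2. $\blacksquare$

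## Appendix D. Proof of Theorem 3

**Case 1: $n\ge C\ln^3A$.** Put $\delta=100/A$, so that $k\le\ln A+2$. If $C$ is large enough, then $4(J_0+1)\le n^{2/3}$. The choice $J=\lfloor n/4\rfloor$ then gives
$$\omega\ge\ln\frac{J+1}{J_0+1}\ge\frac13\ln n\ge1.$$
If this $\omega$ exceeds $1/\delta$, decrease $J$ to the largest value with $\omega\le1/\delta$. In either case,
$$1\le\omega\le1/\delta,\qquad\omega\ge\min\{\tfrac13\ln n,\ A/200\}.$$

Choose, in this order,
$$N=\Big\lfloor\frac{\Delta L_2\omega}{100C_1^2\varepsilon}\Big\rfloor,\quad q_1=2\Big(\frac{100C_1\varepsilon}\sigma\Big)^2,\quad T=\Big\lfloor\frac N{4q_1}\Big\rfloor,\quad q_2=\frac1{8(T+1)}.$$
For small $c$ we have $\delta\le\delta_0$, $N\ge1$ and $q_1\le1$. Next take $0<\eta<1/(\omega k)$ with $\eta^2k^2N/q_2\le\delta^2/q_1$. Finally take $D\ge8N(T+1)/\eta^2$.

*The oracle.* At a query $x$, let $j$ be the largest index with $|y_j|>\eta r_j$, or $j=0$ if there is none. The oracle returns
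$$G_0^j+\frac{\xi_1}{q_1}G_1^j+\frac{\xi_2}{q_2}G_2^j,$$
where $\xi_1,\xi_2$ are independent Bernoulli variables with means $q_1,q_2$. This is unbiased for $\nabla F$. By Lemma 4, its variance is at most $2C_1^2\delta^2(1+\|\nabla F\|)^2/q_1$.

After the rescaling (7), we obtain $f\in\mathcal P_n$ and an oracle satisfying Assumptions 1 and 3, with
$$f(0)-\inf f\le100C_1^2N\varepsilon/(L_2\omega)\le\Delta.$$
The rescaling is a fixed change of variables, so we continue to work with $F$.

*Progress of the algorithm.* Consider an algorithm that makes $T$ queries, and regard its output as query $T+1$. Draw $u_1,\dots,u_N$ independently and uniformly from the standard bases of their blocks. Let $\ell_t$ be the number of calls before the $t$-th one in which $\xi_1=1$.

Define an auxiliary run with the same random seed and the same Bernoulli variables. Its $t$-th answer is $G_0^j+\xi_1G_1^j/q_1$, where $j$ is now the largest index at most $\min\{\ell_t,N\}$ with $|y_j|>\eta r_j$, or $0$ if there is none.

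Condition on the seed and the Bernoulli variables. By induction, the $t$-th auxiliary query depends only on those $u_i$ with $i\le\ell_t$. At most $\eta^{-2}$ coordinates of a block $x_i$ exceed $\eta r_i$ in absolute value. So for each $i>\ell_t$, the $t$-th auxiliary query has $|y_i|>\eta r_i$ with probability at most $1/(\eta^2D)$.

We exclude three events:

- Some auxiliary query $t\le T+1$ has $|y_i|>\eta r_i$ for some $i>\ell_t$. By a union bound, this has probability at most $1/8$.
- Some call has $\xi_2=1$. This has probability at most $1/8$.
- We have $\ell_{T+1}\ge N$. By Markov's inequality, this has probability at most $Tq_1/N\le1/4$.

Outside these events the true and auxiliary runs coincide, by induction on $t$, and the output satisfies $|y_N|\le\eta r_N$. Lemma 4 therefore gives
$$\mathbb E\|\nabla f(\hat w)\|\ge\frac{L_1}{L_2}\cdot\frac\delta{96}>\varepsilon.$$
By averaging, this holds for some fixed $u_1,\dots,u_N$. Thus $\mathsf N_n(\varepsilon)\ge T+1>N/(4q_1)$, which proves part 1.

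**Case 2: $n\ge5$ fixed.** Here constants may depend on $n,\Delta,\sigma,L_1,L_2$. Let $k\ge3$ be the odd number in $\{n-3,n-2\}$. Define $F$ by (6), now with
$$\omega=1,\qquad\psi(v)=v,\qquad\alpha(v)=v^2/8,\qquad V(r)=\delta\int_0^r(s/8)^k\,ds.$$
Its degree is $k+1<n$. Put $r=\max_ir_i$. On the box $|v_i|\le r$, both $|\partial_i\Phi|$ and $\|\nabla^2\Phi\|$ are $O(1+r^2)$. Also $|\Phi(v)|=O(\sum_i(1+r_i^3))$.

Since $k\ge3$, a block with $r_i=r$ shows that $\|\nabla F\|\ge V'(r)/2\ge\delta$ once $r$ exceeds a constant $r_0$. Hence $1+\delta r^k=O(1+\|\nabla F\|)$ everywhere. The three parts of Lemma 4 now take the following form.

1. We have $\|\nabla^2F\|=O(1+\delta r^k)=O(1+\|\nabla F\|)$ and $F(0)-\inf F=O(N\delta)$.
2. Let $\eta<1/r_0$ and $|y_N|\le\eta r_N$. If $r>r_0$, then $\|\nabla F\|\ge\delta$. Otherwise $|v_N|<1$, and the estimates (14) of Appendix F hold for the new $\psi,\alpha,V$. The argument following (14) gives $\|\nabla F\|\ge\delta/48$.
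3. Since $r^2\le\delta^{-2/k}(1+\delta r^k)$, we have $\|G_1^j\|=O(\delta^{1-2/k})(1+\|\nabla F\|)$. If $|y_i|\le\eta r_i$ for all $i>j$, then $\|G_2^j\|=O(\delta\eta\sqrt N\,r(1+r^2))=O(\eta\sqrt N)(1+\|\nabla F\|)$.

The argument of Case 1 thus applies with $\delta=100/A$, $N=\Theta(1/\varepsilon)$, $q_1=\Theta(\varepsilon^{2-4/k})$ and $\eta$ small enough. It gives $\mathsf N_n(\varepsilon)=\Omega(\varepsilon^{-3+4/k})$, and $k\ge n-3$. $\blacksquare$

## Appendix E. Proof of Proposition 1

**Part 1.** Use Lemma 3 with $J_0=0$ and $J=\lfloor(n-3)/2\rfloor$, so that $\omega\ge\max\{1,\ln(J+1)\}$. Define a univariate polynomial $F$ by $F(0)=0$ and
$$F'(y)=yE(y)+\frac{1-\operatorname{Re}Q(y)}\omega.$$
It has even degree $2J+2<n$ and a positive leading coefficient, so it is bounded below. Lemma 3 gives
$$|F''|\le(2+\pi|y|)E,\qquad|F'|\ge(|y|-2)E,\qquad E\le e^{\pi|y|}.$$
Hence $|F''|\le8|F'|$ for $|y|\ge4$, and $|F''|\le15e^{4\pi}$ for $|y|\le4$. Moreover $F'(0)=0$ and
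$$F'''(0)=-\frac{Q''(0)}\omega=\frac{\omega^2-\sum_{j\le J}j^{-2}}\omega\ge\omega-2.$$
Apply (7) with $15e^{4\pi}$ in place of $C_1$. This multiplies the third derivative by $L_1L_2/(15e^{4\pi})^2$, which proves the claim.

**Part 2.** The gradient is $(2x(1+y^2),\,2y(1+x^2))$, whose norm is at least $2\|(x,y)\|$. All third derivatives are linear in $(x,y)$, so Assumption 2 holds with $R=1$. At $(x,0)$ the gradient has norm $2|x|$, while the second derivative in $y$ is $2x^2+2$. So Assumption 1 fails. $\blacksquare$

## Appendix F. Proofs of Technical Lemmas

### F.1 Proof of Lemma 1

Assume $\varphi\not\equiv0$, merge equal exponents, and discard zero terms. The largest exponent dominates as $t\to+\infty$ and the smallest dominates as $t\to-\infty$. Hence all exponents lie in $[-1,1]$.

Define $\hat\varphi(s)$ by replacing each term $t^je^{\lambda t}$ of $\varphi$ with $j!/(s-\lambda)^{j+1}$. This is a real rational function. It has at most $n$ poles $\mu_j$, counted with multiplicity, all in $[-1,1]$. At infinity,
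$$\hat\varphi(s)=\varphi(0)s^{-1}+\varphi'(0)s^{-2}+O(|s|^{-3}).$$

Write $s=x+\mathrm iy$. The function $\hat\varphi(s)$ equals $\int_0^\infty\varphi(t)e^{-st}dt$ for $x>1$, and $-\int_{-\infty}^0\varphi(t)e^{-st}dt$ for $x<-1$. Therefore
$$|\hat\varphi(s)|\le\frac1{|x|-1}\qquad\text{for }|x|>1.\tag{12}$$

Next we bound $\hat\varphi$ in the strip $|x|\le2$. The function
$$\hat\varphi(s)\prod_j\frac{s-\mu_j}{s-4+\mu_j}$$
is holomorphic on $x\le2$ and vanishes at infinity. On the line $x=2$ each fraction has modulus one, so by (12) the function has modulus at most $1$ there. The maximum principle extends this bound to the half-plane. For $|x|\le2$ and $y\ge5$ it follows that
$$\ln|\hat\varphi(s)|\le\frac n2\ln\Big(1+\frac{49}{y^2}\Big)\le n.$$

On the half-strip $|x|\le2$, $y\ge5$, compare the subharmonic function $\ln|\hat\varphi|$ with the positive harmonic function
$$H(x,y):=2n\cos(x/2)\,e^{-(y-5)/2}.$$
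On the bottom side, $H\ge2n\cos1>n$. On the vertical sides, and for all large $y$, we have $\ln|\hat\varphi|\le0$. Hence $\ln|\hat\varphi|\le H$ throughout the half-strip. By conjugation symmetry,
$$|\hat\varphi(s)|\le e\qquad\text{for }|x|\le2,\ |y|\ge5+2\ln(2n).$$

Let $\rho=7+2\ln(2n)$. This bound and (12) show that $2|x||\hat\varphi(s)|\le4e$ on the whole circle $|s|=\rho$. On that circle $s+\rho^2/s=2x$. The expansion at infinity now gives
$$|\varphi'(0)|=\Big|\frac1{2\pi\mathrm i}\oint_{|s|=\rho}\hat\varphi(s)\Big(s+\frac{\rho^2}s\Big)ds\Big|\le4e\rho\le100\ln(en).\qquad\blacksquare$$

### F.2 Proof of Lemma 2

**(a)** Take $c_1=s_1=0$. By (2), the Hessian has norm at most $2L_1W(z)$ between the points $z\pm\gamma u/2$. This gives (4).

**(b)** Consider the $(n-1)$-dimensional space of univariate polynomials of degree at most $n-2$, with norm $\|P\|_*=\sup_s|P(s)|e^{-L_2|s|}$. Lemma 1, translated and rescaled, gives $|P'(s)|\le K_nL_2e^{L_2|s|}\|P\|_*$. Thus the functional $P\mapsto P(\gamma/2)-P(-\gamma/2)$ has norm at most $2K_nL_2\gamma$.

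The functionals $P\mapsto\pm e^{-L_2|s|}P(s)$, together with $0$, form a compact set. By separation, its convex hull is the dual unit ball. Carathéodory's theorem therefore gives $n$ nodes and weights that satisfy (3) and
$$P(\gamma/2)-P(-\gamma/2)=\sum_jc_jP(s_j)$$
for every $P$ in the space. Each coordinate of $s\mapsto\nabla f(z+su)$ lies in this space, so (4) holds with $\beta=0$.

**(c)** Put $h=1/(L_2\max\{K_n,q\})$, $\tau_j=j-\frac12$ and $\chi=\gamma/(2h)\le\frac12$. For $1\le j\le q$, give the nodes $\pm\tau_jh$ the weights $\pm c_j$, where
$$c_j=\frac\chi{\tau_j}\prod_{i\le q,\ i\ne j}\frac{\tau_i^2-\chi^2}{\tau_i^2-\tau_j^2}.$$
Differentiating $\cos\pi\tau=\prod_{i\ge1}(1-\tau^2/\tau_i^2)$ at $\tau_j$ gives $\prod_{i\ne j}|1-\tau_j^2/\tau_i^2|=\pi\tau_j/2$. The factors with $i>q$ are less than one, so $|c_j|\le2\chi/(\pi\tau_j^2)$. We have $\sum_{j\ge1}\tau_j^{-2}=\pi^2/2$ and $L_2\tau_jh\le1$. The left side of (3) is therefore at most $2\pi e\chi\le9\gamma/h$.

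For (4), fix a unit vector $\zeta$ and let
$$\varphi(\tau)=\langle\zeta,\nabla f(z+\tau hu)-\nabla f(z-\tau hu)\rangle.$$
This function is odd. Its interpolating polynomial at the $2q+1$ points $0,\pm\tau_1,\dots,\pm\tau_q$ takes the value $\sum_jc_j\varphi(\tau_j)$ at $\chi$. For $|\tau|\le q$, Theorem 1 and (2) give
$$|\varphi^{(2q+1)}(\tau)|\le2h^{2q+1}(K_nL_2)^{2q}L_1\,eW(z)\le2ehL_1W(z).$$
By the Lagrange remainder formula and $(q!)^2/(2q+1)!\le4^{-q}$,
$$\Big|\varphi(\chi)-\sum_jc_j\varphi(\tau_j)\Big|\le\frac{\chi\,(q!)^2}{(2q+1)!}\,2ehL_1W(z)\le3\cdot4^{-q}\gamma L_1W(z).$$
Taking the supremum over $\zeta$ proves (4). $\blacksquare$

### F.3 Proof of Lemma 3

We have $E(y)=\prod_j(1+y^2/j^2)$, and
$$\frac{|E'|}E\le\sum_{j\ge1}\frac{2|y|}{j^2+y^2}\le\int_0^\infty\frac{2|y|\,dt}{t^2+y^2}\le\pi.$$
Every factor of $Q$ has modulus at least one, so the product rule gives the bounds on $Q'$ and $Q''$.

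Now let $J_0=100k^2$ and $|y|\le k$. For real $t$ we have $|\ln(1+\mathrm it)-\mathrm it|\le t^2/2$. Hence $Q(y)=e^{\mathrm i\omega y+\vartheta}$ with $|\vartheta|\le y^2/(2J_0)\le0.005$, which gives the first approximation. The second follows from the first and from
$$\Big|\frac{Q'(y)}{\omega Q(y)}-\mathrm i\Big|\le\frac1\omega\sum_{j>J_0}\frac{|y|}{j^2}\le\frac k{J_0}\le0.01.\qquad\blacksquare$$

### F.4 Proof of Lemma 4

Put $r=\max_ir_i$ and $S=1+V'$. The function $S$ is nondecreasing on $[0,\infty)$. By Lemma 3, $E^2\le2$ on $[0,k]$. Considering $s\le k$ and $s\ge k$ separately, we get
$$(s/k)^jE(s)^2\le2S(s)\qquad\text{for }s\ge0,\ 0\le j\le k.\tag{13}$$

For $|v|\le\omega s$, Lemma 3 bounds $\psi$, $\alpha$ and their first two derivatives by $2E(s)^{1/2}$. It also gives $|\alpha(1)|\le1$. The Hessian of $\Phi$ is tridiagonal. So there is an absolute constant $C_0$ such that, on the box $|v_i|\le\omega r_i$,
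$$|\partial_i\Phi|\le C_0E(r)^2,\qquad\|\nabla^2\Phi\|\le C_0E(r)^2,\qquad|\Phi|\le C_0\sum_iE(r_i)^2.$$
Take $\delta_0$ so small that $2\pi C_0\delta\le1$ and $k\ge7$.

The $i$-th block of $\nabla F$ is $V'(r_i)x_i/r_i+\delta\,\partial_i\Phi(v)\,u_i$, where the first term is $0$ at $x_i=0$. A block with $r_i=r$ gives $\|\nabla F\|\ge V'(r)-C_0\delta E(r)^2$. With (13) this implies
$$S(r)\le2(1+\|\nabla F\|).$$

**Part 1.** Since $k$ is odd, $V$ is an even polynomial. So $F$ is a polynomial, of degree at most $k+1+4(J-J_0)<4J$.

The Hessian of $x_i\mapsto V(\|x_i\|)$ has eigenvalues $V''(r_i)$ and $V'(r_i)/r_i$. By (13) and $|E'|\le\pi E$, both lie in $[0,(2+2\pi)S(r)]$. The second term of (6) has Hessian norm at most $\delta\omega C_0E(r)^2\le2C_0S(r)$. This proves the Hessian bound.

Next, $F(0)=0$ and
$$F(x)\ge\sum_i\Big[V(r_i)-\frac{C_0\delta}\omega E(r_i)^2\Big].$$
Each bracket is at least $-2C_0\delta/\omega$ for $r_i\le k$. For $r_i\ge k$ it is nondecreasing, because there $V'\ge E^2$ and $(E^2)'\le2\pi E^2$. Hence $\inf F\ge-2C_0N\delta/\omega$.

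**Part 2.** If $r>k$, then $\|\nabla F\|\ge(1-C_0\delta)E(r)^2\ge1/2$. So assume $r\le k$. Then $|v_i|\le\omega k$ for all $i$, and $|v_N|<1$. We claim that
$$\begin{aligned}&\alpha(v)\ge\tfrac18&&\text{for }1\le|v|\le\max_{0\le i\le N}|v_i|,\\&\psi'(v)\ge\tfrac12,\quad\tfrac12|v|\le|\psi(v)|\le1,\quad|\alpha'(v)|\le\tfrac12|v|&&\text{for }|v|\le1,\\&V'(s)\le\delta/48&&\text{for }0\le s\le2.\end{aligned}\tag{14}$$

For the first line, Lemma 3 gives $\alpha(v)\ge1-\frac{\sin v}v-0.01\ge0.99-\sin1>\frac18$. For the second, it gives $\psi'\ge\cos1-0.03>\frac12$ and $|\psi|\le\sin1+0.01$. We also have $\psi(0)=\alpha'(0)=0$, and $|\alpha''|\le1.01/3$ on $[-1,1]$. For the third, $V'(s)\le2(2/k)^k\le2e^{-k}\le\delta/50$.

Let $i\ge1$ be the least index such that $|v_i|,\dots,|v_N|$ are all less than $1$. Then $|v_{i-1}|\ge1$. By (5) and (14),
$$-\partial_i\Phi\ge\frac1{16}+3v_i^2-\frac{|v_i|}2\ge\frac1{24}.$$
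If $r_i\le2$, the $i$-th block of $\nabla F$ has norm at least $\delta/24-\delta/48=\delta/48$. If $r_i>2$, then $|y_i|\le1<r_i/2$, so the component of $u_i$ orthogonal to $x_i$ has length at least $1/2$. The component of the $i$-th block orthogonal to $x_i$ then has norm at least $\delta/48$.

**Part 3.** We have $\|G_1^j\|\le C_0\delta E(r)^2\le2C_0\delta S(r)$. By hypothesis, $\|v-v^{[j]}\|\le\omega\eta r\sqrt N$. The Hessian bound on $\Phi$, the inequality $\delta\omega\le1$ and (13) give
$$\|G_2^j\|\le C_0\,\delta\omega\,\eta\sqrt N\,rE(r)^2\le2C_0\eta k\sqrt N\,S(r).$$
Both claims follow from $S(r)\le2(1+\|\nabla F\|)$. $\blacksquare$
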